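# On Learning Barely Over-parameterized Neural Networks: Gradient Descent Interpolates at the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) on two-layer ReLU networks whose number of trained parameters is only slightly larger than the sample size $n$. The input dimension $d\ge100$ is fixed, and the network has the usual $1/\sqrt m$ scaling and a symmetric initialization. The labels come from a target in the reproducing kernel Hilbert space of the neural tangent kernel.

For uniformly distributed inputs and every $\varepsilon>0$, we prove that $(1+\varepsilon)n$ trained parameters suffice for GD with a constant stepsize to converge to an exact interpolant. Here one neuron of each symmetric pair is trained; if both are trained, $(2+\varepsilon)n$ parameters suffice. The constant $1$ is sharp, since a nonlinear polynomial target almost surely cannot be interpolated with fewer than $n$ parameters. No early stopping is needed. The squared training error is $O(t^{-(d-8)/(d+6)})$ at every iteration $t$, with a constant independent of $n$ and $m$, and the limiting network has squared test error $n^{-1+O(1/d)}$. The guarantees extend to every input distribution with a bounded density, at the price of a constant factor in the width.

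## 1 Introduction

A model with $p$ parameters cannot be expected to fit $n$ real labels unless $p\ge n$. In experiments, gradient methods fit the data when $p$ is a modest multiple of $n$ [ZBH+17, OS20]. Convergence proofs have required considerably more.

Su and Yang [SY19] singled out this gap in the regime of fixed input dimension. They asked for a proof that over-parameterization by a constant factor suffices, and for a convergence rate that does not deteriorate with $n$. They showed that the smallest eigenvalue of the tangent kernel matrix tends to zero, and proposed to use the structure of the target function instead. For targets spanned by finitely many eigenfunctions of the kernel, they proved that width $m\gtrsim n\log n$ brings the root mean square training error down to $O(1/\sqrt n)$. Their required width grows with the training horizon, so their analysis does not reach interpolation.

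We show that, in their model, a constant factor is enough for exact interpolation. We also determine the optimal constant when the second neuron of each symmetric pair serves only to cancel the initial output.

**Contributions.**

- Theorem 1 shows that the tangent kernel matrix has smallest eigenvalue at least $n^{-1-O(1/d)}$ at *every* point of a ball around the initialization whose radius grows with $n$. For uniform inputs, $(1+\varepsilon)n/d$ independent neurons suffice.
- Theorem 2 shows that at this width GD converges to zero training error. It bounds the training and test errors at all times. Corollary 1 extracts a rate that is free of $n$ and has no error floor.
- Corollary 2 gives a sharp phase transition at $p/n=1$ for polynomial targets. Below it no interpolant exists, and above it GD finds one.

The results are asymptotic in $n$. The condition $d\ge100$ is used to absorb losses of the form $n^{O(1/d)}$. We have not optimized it, and we make no claim for smaller $d$.

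**Notations.** Let $[n]=\{1,\dots,n\}$, and let $\sigma$ be the uniform distribution on the unit sphere $\mathcal S^{d-1}$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. On $\mathbb R^n$ we also use $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|_n$. Functions are identified with their vectors of sample values when needed.

Constants $c,C$ and those hidden in $\lesssim$ may depend on $d$ and on the fixed quantities $\varepsilon,\kappa,\eta,f^*$ below, but never on $n$, $m$ or $t$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Related Work

The first global convergence theorems for two-layer ReLU networks needed widths that are large polynomials in $n$ [DZPS19, ADH+19], and the exponent was reduced in [OS20].

In high dimension the parameter count is known to be right up to logarithmic factors. Daniely [Dan19, Dan20] proved this for fitting the signs of random labels. Montanari and Zhong [MZ22] proved it for the linearized model when $n$ and $d$ are polynomially related. They asked whether counting parameters predicts the interpolation threshold, and whether GD finds an interpolant of that size. Bombari, Amani and Mondelli [BAM22] treated deep networks with smooth activations, with a factor $\log^8n$ and an enlarged output layer.

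Interpolants with $O(n/d)$ neurons are known to exist [BELM20, MT23]. The closest result of this kind is due to Zhang et al. [ZZH+21]. For analytic activations, a mirrored initialization and $m\ge2n/d$, they find a benign region that contains an interpolant. They leave open whether GD stays in that region. Theorem 2 controls unconstrained GD at essentially this width, for ReLU and structured labels.

In fixed dimension, Karhadkar, Murray and Montúfar [KMM24] bound the smallest kernel eigenvalue at initialization for superlinear widths. Narrower networks are analyzed in [JT20, NM23, Wel24], but those guarantees stop at a positive error. We know of no earlier proof that GD on a ReLU network reaches zero loss at width $O(n)$ in fixed dimension.

Several of our tools are borrowed. The first phase of training uses the comparator argument of Ji and Telgarsky [JT20]. Lemma 3 uses Maurey sampling in the manner of [SFBL98], and is a relative of the optimistic rates of [SST10]. Lemma 6 starts from the standard leave-one-out resolvent identity. Lemma 7 follows the small-ball approach of [KM15].

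## 3 Problem Setup and Preliminaries

**Statistical learning.** The inputs $x_1,\dots,x_n$ are i.i.d. from a distribution $\rho$ on $\mathcal S^{d-1}$ with $d\rho/d\sigma\le\kappa$. Thus $\kappa=1$ for uniform inputs. The labels are $y_i=f^*(x_i)$, where
$$f^*(x)=\mathbb E_{w\sim\mathcal N(0,I)}\big[\langle V(w),x\rangle\mathbf 1_{\{\langle w,x\rangle>0\}}\big],\qquad \mathbb E\|V(w)\|^2<\infty. \tag{1}$$
These functions form the reproducing kernel Hilbert space of
$$\mathcal K(x,s)=\frac{\langle x,s\rangle}{2\pi}\big(\pi-\arccos\langle x,s\rangle\big).$$
They include every finite combination of eigenfunctions of $\mathcal K$ with positive eigenvalues, which are the exactly low-rank targets of [SY19].

**Empirical risk minimization via gradient descent.** The network is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j[\langle w_j,x\rangle]_+,\qquad m\text{ even}.$$
As in [SY19], the vectors $w^0_{2k-1}\sim\mathcal N(0,I)$ and the uniform signs $a_{2k-1}$ are independent of each other and of the data. We set $w^0_{2k}=w^0_{2k-1}$ and $a_{2k}=-a_{2k-1}$, so that $f_{W^0}=0$.

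The signs stay fixed. The neurons in a set $\mathcal T$ are trained on the loss $\frac12\|y-f_W\|_n^2$ with a fixed stepsize $\eta\in(0,1]$:
$$w_j^{t+1}=w_j^t+\frac{\eta a_j}{n\sqrt m}\sum_{i=1}^n\big(y_i-f_{W^t}(x_i)\big)x_i\mathbf 1_{\{\langle w_j^t,x_i\rangle>0\}},\qquad j\in\mathcal T. \tag{2}$$
There are $p=d|\mathcal T|$ trained parameters. We treat two choices of $\mathcal T$ together.

- *Full training:* $\mathcal T=[m]$. This is the algorithm of [SY19].
- *Centered training:* $\mathcal T$ is the set of odd indices. This trains a network of $m/2$ independent neurons from which the initial output is subtracted, as in [COB19].

Our width condition is, for a fixed $\varepsilon\in(0,1]$,
$$\frac{md}{2}\ge(1+\varepsilon)\kappa n. \tag{3}$$
For uniform inputs and centered training, it reads $p\ge(1+\varepsilon)n$.

**Matrix representation.** Define the Jacobian $J(W)$, a map into $(\mathbb R^n,\|\cdot\|_n)$, by
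$$(J(W)U)_i=\frac1{\sqrt m}\sum_{j\in\mathcal T}a_j\langle u_j,x_i\rangle\mathbf 1_{\{\langle w_j,x_i\rangle>0\}}.$$
It satisfies $\|J(W)\|\le1$. The tangent kernel matrix $H(W)=J(W)J(W)^*$ has entries
$$H_{ii'}(W)=\frac{\langle x_i,x_{i'}\rangle}{nm}\sum_{j\in\mathcal T}\mathbf 1_{\{\langle w_j,x_i\rangle>0\}}\mathbf 1_{\{\langle w_j,x_{i'}\rangle>0\}}.$$
With $r_t=y-f_{W^t}$, the update (2) is $W^{t+1}=W^t+\eta J(W^t)^*r_t$. For weights that agree outside $\mathcal T$,
$$f_{W'}-f_W=\bar J(W,W')(W'-W),\qquad \bar J(W,W'):=\int_0^1J\big(W+s(W'-W)\big)\,ds. \tag{4}$$
Throughout, we use the scales
$$h=n^{-1/(d-4)},\qquad B=h^{-7},\qquad \lambda=\frac{h^{10}}n,\qquad \zeta=\frac1{nh^4\log n}.$$

## 4 Main Results

We first bound the minimum eigenvalue on a large ball (Section 4.1). We then show that the structure of $f^*$ keeps GD inside that ball (Section 4.2).

### 4.1 Minimum eigenvalues away from initialization

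**Theorem 1.** *Fix $d\ge100$ and assume (3). With high probability,*
$$\lambda_{\min}(H(W))\ge\lambda=n^{-1-\frac{10}{d-4}}\qquad\text{for all }W\text{ with }\|W-W^0\|_F\le B=n^{\frac7{d-4}}.$$

Since $\operatorname{tr}H(W)\le1$, the smallest eigenvalue never exceeds $1/n$. The usual bound on $\|H(W)-H(W^0)\|$ is of order $m^{-1/2}$ even when each neuron moves by only $m^{-1/2}$. Combined with Weyl's inequality, it therefore gives nothing below $m\asymp n^2$.

The proof, in Appendix B, has three steps.

1. High-order finite differences of the features are nearly four-wise independent across samples. Hence, while many eigenvalues are small, almost every new neuron contributes all $d$ of its directions. This gives the constant in (3).
2. A reserve of about $\varepsilon n/(2d)$ neurons removes the remaining small eigenvalues, even if an adversary deletes $n^{1-O(1/d)}$ neurons.
3. For a near-null vector of $H(W)$, moving from $W^0$ to $W$ appreciably changes the response of only a few neurons. These can be treated as deleted.

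### 4.2 Convergence without early stopping

**Theorem 2.** *Fix $d\ge100$, $\eta\in(0,1]$ and a target satisfying (1), and assume (3). With high probability, the following hold for full or centered training.*

*(i) For every $t\ge1$,*
$$\|y-f_{W^t}\|_n^2\le C\Big(\frac1t+\zeta\Big)e^{-c\lambda t}.$$

*(ii) The weights converge to a limit $W^\infty$, and $f_{W^\infty}(x_i)=y_i$ for all $i$.*

*(iii) For every $1\le t\le\infty$,*
$$\|f_{W^t}-f^*\|_\rho^2\le C\Big(\frac1t+n^{-1+\frac{14}{d-4}}\log^3n\Big).$$

Theorem 2 is proved in Appendix C. The target is used first. It lets GD reduce the squared error to $O(\zeta)$ while the weights move by $O(1)$. After that, Theorem 1 bounds the remaining displacement by $O(\sqrt{\zeta/\lambda})=o(B)$.

At this width we cannot exclude that some neurons reach the origin, where the usual descent estimate fails. We handle them with a Lyapunov function that shrinks small neurons to zero.

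**Corollary 1 (a rate free of $n$).** *On the event of Theorem 2, $\|y-f_{W^t}\|_n^2\le Ct^{-(d-8)/(d+6)}$ for all $t\ge1$.*

*Proof.* With $\beta=(d-8)/(d+6)$ we have $\zeta\le\lambda^\beta$. Also $\lambda^\beta e^{-c\lambda t}\lesssim t^{-\beta}$. ∎

## 5 Application to Uniform Distribution and Polynomials

The odd part of a bias-free two-layer ReLU network is linear. The natural polynomial targets are therefore sums of an even polynomial and a linear function.

**Corollary 2 (sharp threshold).** *Let $d\ge100$ and $\rho=\sigma$. Let $f^*$ be an even polynomial plus a linear function, and suppose it does not agree with a linear function on $\mathcal S^{d-1}$. Consider centered training.*

*(a) If $p\ge(1+\varepsilon)n$, then w.h.p. GD converges to an interpolant, and the bounds of Theorem 2 hold.*

*(b) If $p<n$, then almost surely no value of the trained parameters interpolates the data.*

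*Proof.* (a) Let $Y$ be a spherical harmonic of degree $l$, and write $\hat w=w/\|w\|$. The Funk–Hecke formula gives
$$\mathbb E\big[Y(\hat w)[\langle\hat w,x\rangle]_+\big]=c_lY(x),$$
and $c_l\ne0$ when $l=1$ or $l$ is even [Bac17, Appendix D]. So $Y$ satisfies (1) with $V(w)=Y(\hat w)\hat w/c_l$, and Theorem 2 applies to $f^*$.

(b) We count dimensions; a similar count for analytic networks appears in [Gro27]. Condition on the signs and the untrained weights. For each $W$, the sphere splits into finitely many semialgebraic pieces on which $f_W$ is linear. The difference between $f^*$ and any linear function is a nonzero analytic function on the sphere. Hence $\{x:f_W(x)=f^*(x)\}$ has dimension at most $d-2$.

The semialgebraic set of interpolating tuples $(W,x_1,\dots,x_n)$ therefore has dimension at most $p+n(d-2)<n(d-1)$. Projections do not increase dimension [BCR98], so its image in $(\mathcal S^{d-1})^n$ is a null set. ∎

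For full training, (b) is unchanged and (a) holds when $p\ge(2+\varepsilon)n$. The factor two arises because paired neurons have identical tangent features at initialization. We do not know whether it can be removed.

# Appendices

## A Preliminary Estimates

Let $\mu=m^{1/(d-4)}$. Since $m\gtrsim n$ and $d\ge100$, we have $h^{-1}\lesssim\mu$ and $m\ge\mu^{96}$. Let $\rho_n$ be the empirical distribution of the inputs.

We use the relative Vapnik–Chervonenkis inequalities [BBL05, Theorem 5.1]. Suppose a class of sets picks out at most $S$ subsets of any $2n$ points. Then with probability at least $1-\delta$, every set $E$ in the class satisfies
$$\rho_n(E)\le2\rho(E)+\frac{4\log(8S/\delta)}n, \tag{5}$$
and the same holds with $\rho$ and $\rho_n$ interchanged.

**Lemma 1.** *W.h.p., the following hold for all unit vectors $u,u'$ and all $s,s'\ge0$.*

*(a) $\#\{i:|\langle u,x_i\rangle|\le s\}\lesssim ns+\log n$, and*
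$$\#\{i:|\langle u,x_i\rangle|\le s,\ |\langle u',x_i\rangle|\le s'\}\lesssim\frac{nss'}{\sin\angle(u,u')}+\log n.$$

*(b) Both $\#\{j:|\langle u,w_j^0\rangle|\le s\}$ and $\#\{j:|\langle u,w_j^0\rangle|\le s\|w_j^0\|\}$ are $O(ms+\log m)$. Moreover,*
$$\#\{j:\sin\angle(u,w_j^0)\le s\}\lesssim ms^{d-1}+\log m.$$

*(c) $\|w_j^0\|\ge1/\mu$ for all $j$. If $j,j'$ lie in different pairs, then $\sin\angle(w_j^0,w_{j'}^0)\ge\mu^{-2}\log m$.*

*Proof.* For (a) and (b), apply (5) to the inputs and to the $m/2$ independent weights. The classes involved have bounded VC dimension, and the one- and two-dimensional marginals of $\sigma$ have bounded densities. For (c), union bounds give failure probabilities $O(m\mu^{-d})$ and $O(m^2(\mu^{-2}\log m)^{d-1})$. Both tend to zero. ∎

Suppose a zero-one matrix $Z\in\mathbb R^{n\times m}$ has $Z_{ij}=1$ whenever the activation of neuron $j$ at $x_i$ differs between $W$ and $W'$. Entrywise domination then gives
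$$\|J(W)-J(W')\|^2\le\frac{\|Z\|^2}{nm}. \tag{6}$$

**Lemma 2.** *On the event of Lemma 1, every $W$ satisfies*
$$\|J(W)-J(W^0)\|^2\lesssim\zeta\,(1+\|W-W^0\|_F^2).$$

*Proof.* Let $b_j=\|w_j-w_j^0\|$ and $Z_{ij}=\mathbf 1\{|\langle w_j^0,x_i\rangle|\le b_j\}$. The entries of $Z^\top Z$ within a pair are at most $n$. By Lemma 1(a,c), the other entries are $O(n\mu^4b_jb_{j'}/\log m+\log n)$. Hence
$$\frac{\|Z\|^2}{nm}\lesssim\frac1m+\frac{\mu^4\|b\|^2}{m\log m}+\frac{\log n}n\lesssim\zeta(1+\|b\|^2),$$
and (6) applies. ∎

An *atom* is a function
$$\omega(x)=\langle e,x\rangle\big(\mathbf 1_{\{\langle u,x\rangle>0\}}-\mathbf 1_{\{\langle u',x\rangle>0\}}\big),\qquad\|e\|\le1,\quad u,u'\in\mathbb R^d.$$
The choice $u'=0$ is allowed. We say that $F$ has *type $(A,A')$* if $F=\int\omega\,d\nu(\omega)$ for a positive measure $\nu$ on atoms with mass at most $A$ and with $\sup_x\int|\omega(x)|\,d\nu\le A'$.

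**Lemma 3.** *W.h.p., for all $A,A'$ and all $F$ of type $(A,A')$,*
$$\|F\|_n^2\lesssim\|F\|_\rho^2+\frac{AA'\log^3n}n,\qquad \|F\|_\rho^2\lesssim\|F\|_n^2+\frac{AA'\log^3n}n.$$

*Proof.* The sets $\{|\omega_1+\dots+\omega_k|>s\}$ pick out at most $n^{Ck}$ subsets of $2n$ points. Indeed, there are $n^{O(k)}$ patterns for the $2k$ halfspaces, and given these the sum is linear in $kd$ parameters. So w.h.p. (5) holds for every $k$ with additive term $Ck\log n/n$.

We may assume that $\nu$ has mass $A$ and that $A'\le A$. For $0<s\le A'$, let $k=\lceil8AA's^{-2}\log n\rceil$. Draw $\omega_1,\dots,\omega_k$ independently from $\nu/A$, and put $F_k=\frac Ak\sum_l\omega_l$.

The variable $A\omega_l(x)$ has mean $F(x)$, is bounded by $A$, and has second moment at most $AA'$. Bernstein's inequality gives $\mathbb P\{|F_k(x)-F(x)|>s\}\le1/n$ for every $x$. Therefore
$$\rho_n(|F|>3s)\le\mathbb E\,\rho_n(|F_k|>2s)+\frac1n\le2\rho(|F|>s)+\frac{CAA'\log^2n}{ns^2}.$$
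Multiply by $s$ and integrate over $[A'/\sqrt n,A']$. Smaller $s$ contribute at most $A'^2/n$, and $|F|\le A'$. This proves the first inequality. The proof of the second is symmetric. ∎

## B Proof of Theorem 1

Let $\Phi(w)\in\mathbb R^{n\times d}$ have rows $x_i^\top\mathbf 1_{\{\langle w,x_i\rangle>0\}}$, and let $g_v(w)=\Phi(w)^\top v$. The function $g_v$ is invariant under positive scaling of $w$, and
$$v^\top H(W)v=\frac1{nm}\sum_{j\in\mathcal T}\|g_v(w_j)\|^2. \tag{7}$$
Set
$$\theta=h^2\log^2n,\qquad k=\frac{n\theta}{\log^3n},\qquad\gamma=\frac{k\theta^3}{\log n},\qquad\tau^2=\frac{\theta^5}{\log^8n}=h^{10}\log^2n.$$

**Proposition 1.** *Let $\rho=\sigma$ and $N=\lceil(1+\varepsilon)n/d\rceil$. Let $w_1,\dots,w_N$ be independent standard Gaussian vectors. W.h.p.,*
$$\sum_{j=1}^N\|g_v(u_j)\|^2\ge\frac{N\tau^2}4$$
*for every unit vector $v$ and all $u_1,\dots,u_N$ with $\sum_j\|u_j-w_j\|^2\le B^2$.*

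Sections B.1–B.4 use the setting of this proposition. Lemmas 1–3 apply there with $m=2N$ and $\mu\asymp h^{-1}$. Split $[N]=I_1\cup I_2$ with $|I_1|=\lceil(1+\varepsilon/2)n/d\rceil$, so that $|I_2|\asymp n$. Put
$$A_l=\sum_{j\in I_l}\Phi(w_j)\Phi(w_j)^\top\quad(l=1,2),\qquad\Sigma=\mathbb E_{w\sim\mathcal N(0,I)}\Phi(w)\Phi(w)^\top.$$
Since $\|\Phi(w)\|^2\le n$, w.h.p.
$$\tfrac12|I_l|\Sigma-Cn\log n\,I\preceq A_l\preceq2|I_l|\Sigma+Cn\log n\,I. \tag{8}$$
To see this, conjugate by $(|I_l|\Sigma+Cn\log n\,I)^{-1/2}$. The summands become positive semidefinite matrices of norm at most $1/(C\log n)$, whose means sum to at most $I$. By the matrix Bernstein inequality [Tro12], their sum is w.h.p. within $1/2$ of its mean.

### B.1 Finite differences of the features

Let $\alpha=n^{-2/(d-3.5)}$. Both $\theta/\alpha$ and $n^2\alpha^{d-3}=n^{-1/(d-3.5)}$ are polynomially small in $n$. Fix an integer $q=q(d)$ such that $(\theta/\alpha)^q\le n^{-3}$ for large $n$. Fix also a smooth radial probability density $\chi$ on $\mathbb R^d$ that is supported in the unit ball and positive near the origin.

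For an integer $L$, let
$$E_L=\Big\{\mathbf c=(c_1,\dots,c_L)\in(\mathbb R^d)^L:\ \sum_{b=1}^Lb^lc_b=0\text{ for }l=0,\dots,q\Big\}.$$
For a unit vector $z$ and $\mathbf c\in E_L$, define
$$\xi_{\mathbf c}(w,x)=\sum_{b=1}^L\langle c_b,x\rangle\mathbf 1_{\{\langle w+b\theta z,\,x\rangle>0\}}.$$

**Lemma 4.** *W.h.p. the inputs have the following property. Fix $L$, $\mathbf c\in E_L$ and $z$. Let $w\sim\chi$ and $\xi_i=\xi_{\mathbf c}(w,x_i)$. Then, with constants that may depend on $L$ and $\|\mathbf c\|$,*
$$|\xi_i|\lesssim1,\qquad\mathbb P_w\{\xi_i\ne0\}\lesssim\theta,\qquad|\mathbb E_w\xi_i\xi_{i'}|\lesssim n^{-3}\quad(i\ne i').$$
*Moreover, every symmetric matrix $P$ satisfies*
$$\mathbb E_w\Big(\sum_{i\ne i'}P_{ii'}\xi_i\xi_{i'}\Big)^2\lesssim\theta\|P\|_F^2. \tag{9}$$

*Proof.* Write $\xi_i=\varphi_i(\langle w,x_i\rangle)$. Since $\sum_bc_b=0$, the bounded function $\varphi_i$ is supported in $[-L\theta,L\theta]$. This gives the first two bounds. For $0\le l<q$,
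$$\int s^l\varphi_i(s)\,ds=-\frac1{l+1}\sum_b\langle c_b,x_i\rangle\big(-b\theta\langle z,x_i\rangle\big)^{l+1}=0.$$

Consider a product of at most four of the $\xi$'s in which an index $i$ occurs once. Suppose $x_i$ is at distance at least $\alpha$ from the span of the other inputs in the product. Integrate first along lines parallel to the component of $x_i$ orthogonal to that span. On such a line the other factors are constant. The factor $\xi_i$ is supported on an interval of length $O(\theta/\alpha)$ and annihilates polynomials of degree less than $q$. Taylor expansion of $\chi$ shows that the product has expectation $O((\theta/\alpha)^q)=O(n^{-3})$.

A uniform point lies within $\alpha$ of a given subspace of dimension at most three with probability $O(\alpha^{d-3})$. In particular, w.h.p. no input is within $\alpha$ of the line through another. This gives the third bound.

Now fix a pair $\pi$ of distinct indices. Call another pair $\pi'$ *degenerate for $\pi$* if, for every $i\in\pi'\setminus\pi$, the point $x_i$ is within $\alpha$ of the span of the other points indexed by $\pi\cup\pi'$.

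Let $r=3d$. If more than $\binom{2r+2}2$ pairs are degenerate for $\pi$, we can select $r$ of them in order so that each contains a new index, belonging neither to $\pi$ nor to an earlier pair. Reveal the points in this order, with a new index last at each step. A given sequence then has probability at most $(C\alpha^{d-3})^r$. The union bound over $\pi$ and all sequences is $n^2(Cn^2\alpha^{d-3})^r\to0$. So w.h.p. every $\pi$ has $O(1)$ degenerate pairs.

Consider the symmetric matrix, indexed by pairs, with entries $\mathbb E_w\prod_{i\in\pi}\xi_i\prod_{i\in\pi'}\xi_i$. Each row has $O(1)$ entries of size $O(\theta)$, and its other entries are $O(n^{-3})$. Its operator norm is therefore $O(\theta)$, which is (9). ∎

**Lemma 5.** *On the event of Lemma 4, every unit vector $v$ satisfies*
$$\mathbb E_{w\sim\mathcal N(0,I)}\min\{\|g_v(w)\|^2,1\}\gtrsim\theta.$$

*Proof.* Choose a coordinate vector $z$ with $\sum_iv_i^2|\langle z,x_i\rangle|^3\ge d^{-3/2}$. Take $L=q+2$ and $c_b=(-1)^b\binom{q+1}{b-1}z$, so that $\mathbf c\in E_L$. For $w\sim\chi$, let
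$$X=\sum_iv_i\xi_i=\sum_b\langle c_b,g_v(w+b\theta z)\rangle.$$
Between its first two breakpoints, $|\varphi_i|$ equals $|\langle z,x_i\rangle|$, and this interval has length $\theta|\langle z,x_i\rangle|$. Hence $\mathbb E\xi_i^2\gtrsim\theta|\langle z,x_i\rangle|^3$, and Lemma 4 gives $\mathbb EX^2\gtrsim\theta$.

Apply (9) with $P=vv^\top$, and use $(\sum_iv_i^2\xi_i^2)^2\lesssim\sum_iv_i^2\xi_i^2$. This gives $\mathbb EX^4\lesssim\theta$. So, for a large constant $M$,
$$\mathbb E\min\{X^2,M^2\}\ge\mathbb EX^2-M^{-2}\,\mathbb EX^4\gtrsim\theta.$$
Finally, $\min\{X^2,M^2\}\lesssim\sum_b\min\{\|g_v(w+b\theta z)\|^2,1\}$. The density of each $w+b\theta z$ is at most a constant times the Gaussian density, and the claim follows. ∎

### B.2 Few eigenvalues are small

**Lemma 6.** *W.h.p., $A_1$ has at most $k\log n$ eigenvalues in $[0,\gamma]$.*

*Proof.* Let $P=\gamma(A_1+\gamma I)^{-1}$ and $\bar k=\mathbb E\operatorname{tr}P$, where the expectation is over inputs and weights. Each eigenvalue in $[0,\gamma]$ contributes at least $1/2$ to $\operatorname{tr}P$. By Markov's inequality, it suffices to prove $\bar k\le k$ for large $n$. Suppose instead that $\bar k>k$ along a subsequence.

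Let $M=4/\varepsilon$. Call $u\ne0$ *redundant* if $\lambda_{\min}(\Phi(u)^\top P\Phi(u))\le M\gamma$. By rotation invariance, the probability $\beta$ that a given $u$ is redundant does not depend on $u$.

*Step 1: $\beta$ is bounded below.* Add one independent neuron to $I_1$, and let $A'$ be the resulting sum. Write $\Phi_j=\Phi(w_j)$ and
$$Q_j=\Phi_j^\top(A'-\Phi_j\Phi_j^\top+\gamma I)^{-1}\Phi_j.$$
By the Woodbury identity,
$$n\ge\operatorname{tr}\big[A'(A'+\gamma I)^{-1}\big]=\sum_j\operatorname{tr}\big[Q_j(I+Q_j)^{-1}\big].$$
Each $Q_j$ has smallest eigenvalue above $M$ with probability $1-\beta$. Taking expectations gives
$$n\ge(1+\varepsilon/2)\,n\,(1-\beta)\frac M{M+1}.$$
Hence $\beta\ge\beta_0$ for some $\beta_0>0$ that depends only on $\varepsilon$.

*Step 2: a deterministic bound.* Fix a unit vector $z$ and a large integer $L$. Constants may now depend on $L$. Suppose $\|w\|\le1$ and $\operatorname{dist}(w,\mathbb Rz)\ge1/L$, and put $u_b=w+b\theta z$. We claim that
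$$\|\xi_{\mathbf c}(w,\cdot)\|_\sigma^2\gtrsim\theta^3\|\mathbf c\|^2. \tag{10}$$
By homogeneity, we may integrate over the ball of radius two instead of the sphere. For $b\ne b'$ we have $\sin\angle(u_b,u_{b'})\ge\theta/(4L)$.

Fix $b$, and let $\hat u=u_b/\|u_b\|$. For a small constant $c$, at least half of the points $x'$ in the unit ball of $\hat u^\perp$ are at distance more than $c\theta$ from all the hyperplanes $u_{b'}^\perp$ with $b'\ne b$. For these $x'$ and for $|s|\le c\theta$,
$$\xi_{\mathbf c}(w,x'+s\hat u)=(\text{an affine function of }s)+\langle c_b,x'\rangle\mathbf 1_{\{s>0\}}+\langle c_b,\hat u\rangle[s]_+.$$
The functions $1,s,\mathbf 1_{\{s>0\}},[s]_+$ are linearly independent on $[-1,1]$. By rescaling, the integral of $\xi_{\mathbf c}^2$ over $|s|\le c\theta$ is at least a constant times
$$\theta\langle c_b,x'\rangle^2+\theta^3\langle c_b,\hat u\rangle^2.$$
Integrating over the admissible $x'$ gives at least a constant times $\theta^3\|c_b\|^2$. Taking the largest $\|c_b\|$ proves (10).

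*Step 3: concentration.* Draw $w\sim\chi$ independently of everything else. Fix $\mathbf c\in E_L$, and let
$$\xi=(\xi_{\mathbf c}(w,x_i))_{i\le n}=\sum_b\Phi(u_b)c_b.$$
On the event of Lemma 4, the off-diagonal part of $\xi^\top P\xi$ has second moment $O(n)$ over $w$, because $\|P\|_F^2\le n$.

The diagonal part is $\operatorname{tr}(PD)$ with $D=\operatorname{diag}(\xi_i^2)$. Rotation invariance and exchangeability give $\mathbb E[P_{ii}\mid x_i]=\bar k/n$. So, given $w$, the diagonal part has mean $\bar k\|\xi_{\mathbf c}(w,\cdot)\|_\sigma^2$.

Resampling one input or one weight changes $P$ by a matrix of rank at most $2d$ and norm at most one. It changes at most one entry of $D$. Thus it changes $\operatorname{tr}(PD)$ by $O(1)$, and the Efron–Stein inequality bounds the conditional variance by $O(n)$.

Apply Chebyshev's inequality to the vectors of a basis of $E_L$ and to their pairwise sums. By polarization, w.h.p.
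$$\big|\xi^\top P\xi-\bar k\|\xi_{\mathbf c}(w,\cdot)\|_\sigma^2\big|\lesssim\sqrt n\log n\,\|\mathbf c\|^2\qquad\text{for all }\mathbf c\in E_L.$$
Now $\bar k\theta^3>\gamma\log n\ge nh^8\gg\sqrt n\log n$. By (10), outside an event of probability $\mathbb P\{\operatorname{dist}(w,\mathbb Rz)<1/L\}+o(1)$,
$$\xi^\top P\xi\gtrsim\gamma\log n\,\|\mathbf c\|^2\qquad\text{for all }\mathbf c\in E_L. \tag{11}$$

*Step 4: contradiction.* Suppose more than $(q+1)d$ of the $u_b$ are redundant. For each of them choose a unit vector $e_b$ with $\|P^{1/2}\Phi(u_b)e_b\|^2\le M\gamma$. The space $E_L$ is defined by $(q+1)d$ linear equations. So it contains a nonzero $\mathbf c$ with $c_b\in\mathbb Re_b$ for redundant $u_b$ and $c_b=0$ otherwise. This $\mathbf c$ satisfies $\xi^\top P\xi\le LM\gamma\|\mathbf c\|^2$, which is incompatible with (11) for large $n$.

The expected number of redundant $u_b$ is $L\beta$. Therefore
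$$\beta\le\frac{(q+1)d}L+\mathbb P\{\operatorname{dist}(w,\mathbb Rz)<1/L\}+o(1).$$
Choosing first $L$ and then $n$ large contradicts Step 1. ∎

### B.3 Deleting neurons

**Lemma 7.** *W.h.p., for every unit vector $v$ and every $S\subset[N]$ with $|S|\le k$,*
$$\sum_{j\notin S}\|g_v(w_j)\|^2\ge N\tau^2.$$

*Proof.* Condition on the inputs and on the neurons in $I_1$, and assume the conclusions of Lemmas 5 and 6. Let $\mathcal V$ be the span of the eigenvectors of $A_1$ with eigenvalue above $\gamma$. For $S_1\subset I_1$ with $|S_1|\le k$, let $A_{S_1}$ be $A_1$ with the terms in $S_1$ removed, and define
$$\mathcal Z_{S_1}=\{z\in\mathcal V:\ g_z(w_j)=0\text{ for all }j\in S_1\},$$
$$\mathcal U_{S_1}=\{u\in\mathbb R^n:\ u^\top A_{S_1}z=0\text{ for all }z\in\mathcal Z_{S_1}\}.$$
For $z\in\mathcal Z_{S_1}$ we have $z^\top A_{S_1}z=z^\top A_1z\ge\gamma\|z\|^2$. Hence $\mathbb R^n=\mathcal U_{S_1}\oplus\mathcal Z_{S_1}$, and $\dim\mathcal U_{S_1}\le k\log n+dk$.

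The unit spheres of all the spaces $\mathcal U_{S_1}$ together have an $n^{-2}$-net of cardinality $\exp(O(k\log^2n))=\exp(o(n\theta))$. This net does not depend on the neurons in $I_2$. At each net point $u$, Lemma 5 and Chernoff's bound show that
$$\sum_{j\in I_2}\min\{\|g_u(w_j)\|^2,1\}\gtrsim n\theta \tag{12}$$
except with probability $e^{-cn\theta}$. We have $\|g_u-g_{u'}\|\le\sqrt n\|u-u'\|$ pointwise. So w.h.p. (12) holds for every $S_1$ and every $u\in\mathcal U_{S_1}$ with $\|u\|\ge1/2$. We also assume (8).

Suppose that $v$ and $S$ violate the lemma. Put $S_1=S\cap I_1$, and write $v=u+z$ with $u\in\mathcal U_{S_1}$ and $z\in\mathcal Z_{S_1}$. Then
$$z^\top A_1z=z^\top A_{S_1}z\le v^\top A_{S_1}v<N\tau^2,\qquad\|z\|^2\le\frac{N\tau^2}\gamma\lesssim\frac\theta{\log^4n}.$$
In particular $\|u\|\ge1/2$. By (8),
$$z^\top A_2z\lesssim N\tau^2+n\log n\,\|z\|^2=o(n\theta).$$
The left side of (12) is therefore at most $k+2N\tau^2+2z^\top A_2z=o(n\theta)$. This is a contradiction. ∎

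### B.4 Moving neurons

Let $R=h^{17}$.

**Lemma 8.** *W.h.p., the following holds for every unit vector $v$ with $v^\top\Sigma v\le h^{-19}$ and for all $u_1,\dots,u_N$. Fewer than $k/2$ indices $j$ satisfy both*
$$\|u_j-w_j\|\le R\|w_j\|\qquad\text{and}\qquad\|g_v(u_j)-g_v(w_j)\|>\tau/2.$$

*Proof.* Work on the events of Lemmas 1 and 3. Suppose $S$ is a set of $\lceil k/2\rceil$ such indices. Rescale each $(u_j,w_j)$ so that $\|w_j\|=1$. Let $e_j$ be the unit vector in the direction of $g_v(u_j)-g_v(w_j)$, and put
$$F(x)=\frac1{|S|}\sum_{j\in S}\langle e_j,x\rangle\big(\mathbf 1_{\{\langle u_j,x\rangle>0\}}-\mathbf 1_{\{\langle w_j,x\rangle>0\}}\big).$$
Then $\sum_iv_iF(x_i)>\tau/2$. We split $F$ into a smoothed part and a remainder, and show that neither can account for this.

Let $\ell=(\log n/n)^{1/(d-1)}$, so that $\ell\ge h$. Fix a smooth function $\psi$ supported in the unit ball of $\mathbb R^d$, with integral one and with vanishing moments of orders $1,\dots,d-1$. Write $\psi_\ell=\ell^{-d}\psi(\cdot/\ell)$, and set
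$$\beta_j(z)=\psi_\ell(z-u_j)-\psi_\ell(z-w_j).$$
Then $|\beta_j|\lesssim R\ell^{-d-1}$, and $\beta_j$ is supported in the ball $D_j$ of radius $2\ell$ around $w_j$. Define
$$F_0(x)=\frac1{|S|}\sum_{j\in S}\langle e_j,x\rangle\int\mathbf 1_{\{\langle z,x\rangle>0\}}\beta_j(z)\,dz,\qquad F_1=F-F_0.$$

*The smoothed part.* The balls $D_j$ lie in a shell of thickness $4\ell$ around the unit sphere. By Lemma 1(b), each point belongs to $O(\log n)$ of them. The Cauchy–Schwarz inequality and the scale invariance of $g_v$ give
$$\Big|\sum_iv_iF_0(x_i)\Big|^2\lesssim\frac{R^2}{\ell^2}\,\frac{\ell^{-d}}k\sum_{j\in S}\int_{D_j}\|g_v\|^2\lesssim\frac{R^2}{\ell^2}\,\frac{\ell^{1-d}\log n}k\,v^\top\Sigma v\le\frac nk\,h^{13}. \tag{13}$$

*The remainder in $L^2(\sigma)$.* Let $\nu_j=\delta_{u_j}-\delta_{w_j}-\beta_j(z)\,dz$. This signed measure has total mass zero and total variation $O(1)$. Put $\phi_j(x)=\int\mathbf 1_{\{\langle z,x\rangle>0\}}\,d\nu_j(z)$. Then $|F_1|\le|S|^{-1}\|\sum_j\phi_je_j\|$ pointwise, and
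$$\langle\phi_j,\phi_{j'}\rangle_\sigma=-\frac1{2\pi}\iint\angle(z,z')\,d\nu_j(z)\,d\nu_{j'}(z').$$

Fix $z'\in D_{j'}$. Let $\Gamma(z)=\angle(z,z')$ and $\tilde\Gamma(z)=\Gamma(z)-\int\Gamma(z+u)\psi_\ell(u)\,du$. Then $\int\Gamma\,d\nu_j=\tilde\Gamma(u_j)-\tilde\Gamma(w_j)$.

Decompose $z=(z_\parallel,z_\perp)$ relative to $z'$. On the shell, $\Gamma$ is a smooth function of $(z_\parallel,\|z_\perp\|)$. So it is Lipschitz, and its derivatives of order $d+1$ are $O(\|z_\perp\|^{-d})$. Let $s_{jj'}=\sin\angle(w_j,w_{j'})$. When $s_{jj'}\ge C\ell$, we have $\|z_\perp\|\gtrsim s_{jj'}$ on $D_j$. Taylor expansion of $\nabla\Gamma$ and the vanishing moments of $\psi$ then give $\|\nabla\tilde\Gamma\|\lesssim(\ell/s_{jj'})^d$ on the segment from $w_j$ to $u_j$. In all cases,
$$|\langle\phi_j,\phi_{j'}\rangle_\sigma|\lesssim R\min\{1,(\ell/s_{jj'})^d\}.$$
By Lemma 1(b), $O(2^{l(d-1)}\log n)$ indices $j'$ satisfy $s_{jj'}\le2^l\ell$. Summing over $l\ge0$ gives
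$$\|F_1\|_\sigma^2\lesssim\frac{R\log n}k.$$

*The remainder on the sample.* The $j$th term of $F$ vanishes unless $|\langle w_j,x\rangle|\le R$. By Lemma 1(b), only $O(nR)$ terms are nonzero at any $x$. The function $F_0$ is a mixture of atoms of total mass $O(R/\ell)$. So $F_1$ has type $\big(C,\,C\frac nk\frac R\ell\big)$, and Lemma 3 yields
$$\Big|\sum_iv_iF_1(x_i)\Big|^2\le n\|F_1\|_n^2\lesssim\frac nk\,\frac R\ell\,\log^3n\le\frac nk\,h^{16}\log^3n. \tag{14}$$

Since $n/k=h^{-2}\log n$, the bounds (13) and (14) imply $\tau^2\lesssim h^{11}\log n$. This is false for large $n$. ∎

*Proof of Proposition 1.* Work on the events of Lemmas 1, 7 and 8 and of (8). Suppose that $\sum_j\|g_v(u_j)\|^2<N\tau^2/4$. Lemma 2, applied to the adjoint, gives
$$\sum_j\|g_v(u_j)-g_v(w_j)\|^2\lesssim n^2\zeta B^2\le nh^{-18}.$$
Hence $v^\top A_1v\lesssim nh^{-18}$, and (8) gives $v^\top\Sigma v\le h^{-19}$ for large $n$.

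By Lemma 1(c), the number of indices with $\|u_j-w_j\|>R\|w_j\|$ is at most $B^2\mu^2/R^2\lesssim h^{-50}=o(k)$. Together with Lemma 8, this shows that $\|g_v(u_j)-g_v(w_j)\|\le\tau/2$ outside a set $S$ of at most $k$ indices. The triangle inequality now gives $\sum_{j\notin S}\|g_v(w_j)\|^2<N\tau^2$, contradicting Lemma 7. ∎

### B.5 Finishing the proof of Theorem 1

Draw $n'=\lceil(1+\varepsilon/4)\kappa n\rceil$ uniform points, and accept each point $x$ with probability $\kappa^{-1}\frac{d\rho}{d\sigma}(x)$. W.h.p. at least $n$ points are accepted, and the first $n$ of them are i.i.d. from $\rho$. So we may regard the data as a subset of $n'$ uniform points. Vectors $v\in\mathbb R^n$ are extended by zeros.

Apply Proposition 1 with $n'$ and $\varepsilon/4$ in place of $n$ and $\varepsilon$. Its radius is at least $B$, and by (3) its number of neurons $N$ is at most $m/2$ for large $n$. Form $\lfloor m/(2N)\rfloor$ disjoint blocks of $N$ odd-indexed neurons. By Markov's inequality, w.h.p. at least half of the blocks satisfy the conclusion of the proposition. Then (7) gives
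$$\lambda_{\min}(H(W))\gtrsim\frac{h^{10}\log^2n}n\qquad\text{whenever }\|W-W^0\|_F\le B.$$
For large $n$, this lower bound exceeds $\lambda$. ∎

## C Proof of Theorem 2

We work on the events of Theorem 1 and Lemmas 1–3, and write $J_t=J(W^t)$.

### C.1 Learning the target

Define a comparator $U$ by
$$u_j=w_j^0+a_j\frac{\sqrt m}{|\mathcal T|}V(w_j^0)\quad(j\in\mathcal T),\qquad u_j=w_j^0\quad(j\notin\mathcal T).$$
By the law of large numbers, $\|U-W^0\|_F\lesssim1$ w.h.p. By (1), each coordinate of $J_0(U-W^0)$ is an average of $m/2$ independent variables with mean $y_i$. So $\mathbb E\|J_0(U-W^0)-y\|_n^2\lesssim1/m=o(\zeta)$, and w.h.p. $\|J_0(U-W^0)-y\|_n^2\le\zeta$.

By (4),
$$J_t(U-W^t)-r_t=\big[J_0(U-W^0)-y\big]+(J_t-J_0)(U-W^t)+\big(\bar J(W^0,W^t)-J_0\big)(W^t-W^0).$$
If $\|W^t-U\|_F\le\|W^0-U\|_F$, Lemma 2 bounds the norm of this vector by $C_1\sqrt\zeta$.

Let $\epsilon_0=4C_1\sqrt\zeta$, and let $T$ be the first time at which $\|r_t\|_n\le\epsilon_0$. By induction, for $t<T$,
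$$\begin{aligned}\|W^{t+1}-U\|_F^2&=\|W^t-U\|_F^2-2\eta\langle r_t,J_t(U-W^t)\rangle_n+\eta^2\|J_t^*r_t\|_F^2\\&\le\|W^t-U\|_F^2-\frac\eta2\|r_t\|_n^2.\end{aligned}$$
Consequently,
$$\sum_{t<T}\|r_t\|_n^2\lesssim1,\qquad T\lesssim\frac1\zeta,\qquad\max_{t\le T}\|W^t-W^0\|_F\lesssim1. \tag{15}$$

For $t<T$, let $\bar J=\bar J(W^t,W^{t+1})$. Then $r_{t+1}=r_t-\eta\bar JJ_t^*r_t$, and $\|\bar J-J_t\|^2\lesssim\zeta$ by Lemma 2. Hence
$$\|r_{t+1}\|_n^2\le\|r_t\|_n^2-\eta\|J_t^*r_t\|_F^2+2\eta\|\bar J-J_t\|\,\|r_t\|_n\|J_t^*r_t\|_F\le(1+C\zeta)\|r_t\|_n^2.$$
Since $\zeta T\lesssim1$, it follows that $\|r_t\|_n\lesssim\|r_s\|_n$ for $s\le t\le T$. With (15), this gives
$$\|r_t\|_n^2\lesssim1/t\qquad(1\le t\le T). \tag{16}$$

### C.2 Fitting the residual

Divide the time after $T$ into epochs. Epoch $l\ge0$ has level $\epsilon=2^{-l}\epsilon_0$. It starts with $\|r_t\|_n\le\epsilon$ and ends as soon as $\|r_t\|_n\le\epsilon/2$. An epoch may be empty. We prove by induction on $t$ that
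$$\|W^t-W^0\|_F\le B/2,\qquad\|r_t\|_n\le2\epsilon. \tag{17}$$

Consider a step of an epoch at which (17) holds. Every neuron moves by at most $\delta:=2\epsilon/\sqrt m$. Let $R_0=1/(4\mu)$. Call a trained neuron *small* if $\|w_j^t\|\le R_0$, and *large* otherwise. By Lemma 1(c), there are $O(B^2\mu^2)=O(\mu^{16})$ small neurons. All $o(\cdot)$ terms below are uniform over steps and epochs.

*A gradient bound.* Let $G_t$ be the Frobenius norm of the part of $J_t^*r_t$ that belongs to the large neurons. Replacing the small neurons by zero multiplies their distance from initialization by at most $4/3$, and it removes their contribution to $H$. Theorem 1 applies to the resulting weights. Therefore
$$G_t^2\ge\lambda\|r_t\|_n^2\ge\frac{\lambda\epsilon^2}4,\qquad\text{where }\lambda\gtrsim\frac{\mu^{-10}}n\gtrsim\frac{\mu^{-10}}m. \tag{18}$$

*The Lyapunov function.* Let $b=\delta\mu^{26}\log m$, which is constant within the epoch. Since $\delta\lesssim m^{-1/2}\le\mu^{-48}$, we have $2b+\delta\le R_0$. Define
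$$\mathsf S(w)=\min\{\|w\|,\,2[\|w\|-b]_+\}\frac w{\|w\|},\qquad\mathsf S(0)=0.$$
This map vanishes for $\|w\|\le b$ and is the identity for $\|w\|\ge2b$. It is Lipschitz. Away from two spheres, its Jacobian $D\mathsf S$ is symmetric with $0\preceq D\mathsf S\preceq2I$.

Apply $\mathsf S$ to every neuron, and let $\tilde r_t=y-f_{\mathsf S(W^t)}$. At times $t$ and $t+1$, only the neurons that are small at time $t$ are affected. So at both times, by (18) and $\sqrt m\ge\mu^{48}$,
$$\|\tilde r-r\|_n\lesssim\frac{\mu^{16}b}{\sqrt m}\lesssim\frac{\mu^{42}\log m}m\,\epsilon=o(\sqrt\lambda\,\epsilon)=o(G_t). \tag{19}$$
Write $\tilde r_t-\tilde r_{t+1}=\Delta_{\rm L}+\Delta_{\rm S}$, where the two terms are the contributions of the large and the small neurons.

*Large neurons.* The map $\mathsf S$ is the identity along their steps, so (4) gives $\|\Delta_{\rm L}\|_n\le\eta G_t$. Their activation changes during the step are covered by the matrix
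$$Z_{ij}=\mathbf 1\{j\text{ is large and }|\langle w_j^t,x_i\rangle|\le\delta\}.$$
By Lemma 1(a), its column sums are $O(n\delta\mu+\log n)=O(\mu^3)$, because $n\delta\lesssim n\sqrt{\zeta/m}\lesssim h^{-2}$.

If $Z_{ij}=1$, then either $\|w_j^t-w_j^0\|>m^{-1/3}$ or $|\langle w_j^0,x_i\rangle|\le2m^{-1/3}$. By (17) and Lemma 1(b), the row sums are $O(\mu^{14}m^{2/3})$. The Schur test gives
$$\frac{\|Z\|^2}{nm}\lesssim\frac{\mu^{17}m^{-1/3}}n\le\frac{\mu^{-15}}n=o(\lambda).$$
By (6) and (18),
$$\langle r_t,\Delta_{\rm L}\rangle_n\ge\eta G_t^2-o(\sqrt\lambda)\,\|r_t\|_nG_t\ge(\eta-o(1))G_t^2. \tag{20}$$

*Small neurons.* First, $\|\Delta_{\rm S}\|_n\lesssim\mu^{16}\delta/\sqrt m=o(G_t)$. Next, let
$$g(w)=\frac1n\sum_i(r_t)_i\,x_i\mathbf 1_{\{\langle w,x_i\rangle>0\}},\qquad w_j(s)=w_j^t+s(w_j^{t+1}-w_j^t).$$
Where $\mathsf S(w)\ne0$, the vectors $w$ and $\mathsf S(w)$ have the same activations. The chain rule therefore gives
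$$\langle r_t,\Delta_{\rm S}\rangle_n=\frac\eta m\sum_{j\text{ small}}\int_0^1g(w_j(s))^\top D\mathsf S(w_j(s))\,g(w_j^t)\,ds.$$
For $0\preceq D\preceq2I$ and any vectors $u,u'$, we have $u^\top Du'\ge-\frac12\|u-u'\|^2$.

The integrand vanishes unless $\|w_j(s)\|\ge b$. In that case, Lemma 1(a) shows that the activations of $w_j(s)$ and $w_j^t$ differ on a fraction $O(\delta/b+\log n/n)$ of the sample. By the Cauchy–Schwarz inequality, $\|g(w_j(s))-g(w_j^t)\|^2$ is at most $\|r_t\|_n^2$ times this fraction. Thus, by (18),
$$\langle r_t,\Delta_{\rm S}\rangle_n\ge-C\,\frac{\mu^{16}}m\Big(\frac{\mu^{-26}}{\log m}+\frac{\log n}n\Big)\epsilon^2\ge-o(G_t^2). \tag{21}$$

*Descent.* Expand the square, and use (19)–(21) together with $\|\Delta_{\rm L}+\Delta_{\rm S}\|_n\le(\eta+o(1))G_t$. This gives
$$\|\tilde r_{t+1}\|_n^2\le\|\tilde r_t\|_n^2-(2\eta-\eta^2-o(1))G_t^2\le\|\tilde r_t\|_n^2-\frac\eta2G_t^2.$$
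At the start of the epoch, $\|\tilde r\|_n\le(1+o(1))\epsilon$. Hence (19) gives $\|r_{t+1}\|_n\le2\epsilon$.

The sum of $G_s^2$ over the steps taken so far in the epoch is $O(\epsilon^2)$. By (18) there are $O(1/\lambda)$ such steps, so the sum of $G_s$ over them is $O(\epsilon/\sqrt\lambda)$. Adding over the epochs,
$$\sum_{s=T}^tG_s\lesssim\sqrt{\zeta/\lambda}=\frac B{\sqrt{\log n}}. \tag{22}$$

*Displacement.* Let $L_j$ be $\|w_j^T-w_j^0\|$ plus the total length of the steps that neuron $j$ takes at those times in $[T,t]$ when it is large. By Minkowski's inequality, (15) and (22), we have $(\sum_jL_j^2)^{1/2}=o(B)$.

If neuron $j$ is never small during $[T,t]$, then $\|w_j^{t+1}-w_j^0\|\le L_j$. Otherwise, let $t'$ and $t''$ be the first and last times at which it is small. Since $\|w_j^0\|\ge4R_0$, we have $L_j\ge3R_0$. Also $\|w_j^{t''+1}-w_j^{t'}\|\le3R_0$, and all movement before time $t'$ or after time $t''+1$ is accounted for in $L_j$.

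In both cases $\|w_j^{t+1}-w_j^0\|\le2L_j$. Hence $\|W^{t+1}-W^0\|_F=o(B)$, which completes the induction.

### C.3 Finishing the proof of Theorem 2

Each epoch lasts $O(1/\lambda)$ steps. So (17) gives $\|r_t\|_n^2\lesssim\zeta e^{-c\lambda(t-T)}$ for $t\ge T$. Since $\lambda T\lesssim\lambda/\zeta\lesssim1$, this bound and (16) prove (i).

The steps satisfy $\|W^{t+1}-W^t\|_F\le\|r_t\|_n$, so they are summable. The weights therefore converge, and continuity of $W\mapsto f_W$ proves (ii).

Finally, the integral formula (4) holds at every point of the sphere. It expresses $f_{W^t}$ as a mixture of atoms of total mass at most
$$\frac1{\sqrt m}\sum_j\|w_j^t-w_j^0\|\le\|W^t-W^0\|_F\le B.$$
By (1), $f^*$ is a mixture of atoms of mass $\mathbb E\|V\|$. So $f_{W^t}-f^*$ has type $(CB,CB)$, and Lemma 3 gives
$$\|f_{W^t}-f^*\|_\rho^2\lesssim\|r_t\|_n^2+\frac{B^2\log^3n}n$$
simultaneously for all $t\le\infty$. Together with (i), this proves (iii). ∎
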